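\documentclass[a4paper,fleqn,11pt]{amsart}

\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\de}{\stackrel{d}{=}}
\newcommand{\bx}{\bar X^{(a)}}
\newcommand{\bs}{\bar S^{(a)}}
\newcommand{\lr}{\mathscr R}

\begin{document}

\title[Sharp comparison of all-time suprema]{Sharp comparison of the all-time suprema of a L\'evy process and its random walk, with applications to heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a L\'evy process drifting to $-\infty$, and put $\bar X=\sup_{t\ge0}X_t$ and $\bar S=\max_{n\ge 0}X_n$. If $X_1$ is integrable, we prove that
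$\varrho\,\pp(\bar X>x)\le\pp(\bar S>x)\le\pp(\bar X>x)$ for all $x\ge0$, where $\varrho=\ee X_1^+/\ee X_1^-$ is the traffic load. The factor $\varrho$ is best possible at every load. Without moment assumptions, we show that the Kolmogorov distance between $\bar X$ and $\bar S$ is within absolute constant factors of $\pp(\sup_{t\le1}X_t>0)\,\pp(\sup_{t\ge1}X_t\le0)$. For a family of such processes, a finite weak limit of either normalized supremum is shared by the other if and only if the normalized supremum over $[0,1]$ tends to zero in probability. These results strengthen the heavy-traffic transfer theorem of Kosi\'nski, Boxma and Zwart.
\end{abstract}

\maketitle

\section{Introduction}

Consider a family $X^{(a)}$, $a>0$, of L\'evy processes drifting to $-\infty$, and write
\[
\bx=\sup_{t\ge0}X^{(a)}_t,\qquad \bs=\max_{n=0,1,\dots}X^{(a)}_n .
\]
The first variable has the law of the stationary workload in a L\'evy-driven queue. The second is the maximum of a random walk, whose behaviour under vanishing drift has been studied since Kingman \cite{Kingman}; see for instance \cite{BoxmaCohen,ShneerWachtel}. How much of this knowledge carries over from $\bs$ to $\bx$, and with what error?

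Kosi\'nski, Boxma and Zwart \cite[Theorem 1]{KBZ} gave an answer for weak limits, using an argument of Willekens \cite{Willekens}. If $\ee X_1^{(a)}\uparrow0$ and $\Delta(a)X^{(a)}_1\to0$ almost surely as $a\downarrow0$, then
\begin{equation}\label{eq:KBZ}
\Delta(a)\bs\dto\lr\iff\Delta(a)\bx\dto\lr .
\end{equation}
This gives no rate, and it is informative only when a linear normalization exists. It also does not reach levels much larger than $1/\Delta(a)$, where approximations are now available for certain random walks \cite{DenisovKugler}.

Other comparisons of continuous and discrete suprema fall mainly into two groups. For sampling at the epochs of an independent Poisson process there are exact decompositions; see Doney \cite{Doney}, Albrecher and Ivanovs \cite{AI}, and Boxma and Mandjes \cite{BM}. These depend on the sampling intervals being exponential. For a regular grid, the error has been analysed when one process is fixed, the horizon is finite and the mesh tends to zero; see Asmussen, Glynn and Pitman \cite{AGP} and Ivanovs \cite{Ivanovs}. In that regime Bisewski and Ivanovs \cite{BI} found the asymptotics of the probability that the grid misses the crossing of a fixed level, for processes with a small-time scaling limit of index larger than one. In heavy traffic the process and the level both vary, so estimates uniform in both are needed.

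We obtain such estimates. Theorem~\ref{thm:sharp} states that, for any L\'evy process with finite negative mean, the tails of the two suprema differ at most by the factor $\varrho=\ee X_1^+/\ee X_1^-$, and that this factor cannot be improved. Hence the condition $\varrho\to1$ alone makes the tails equivalent, uniformly over all levels. The closest result known to us is a formula of Loeffen, Czarna and Palmowski \cite{LCP} for Parisian ruin with one-sided jumps; see Remark~\ref{rem:sharp}.

The other two theorems assume only drift to $-\infty$. Theorem~\ref{thm:order} determines the Kolmogorov distance between the two suprema up to absolute constants. Theorem~\ref{thm:iff} gives the necessary and sufficient condition for a finite limit in \eqref{eq:KBZ} to pass from one side to the other, and contains the theorem of \cite{KBZ}.

Section~\ref{sec:pre} collects notation and the classical facts that we use. The three theorems are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:inst} applies them to uniform tail approximations, to asymptotically stable processes, and to a case with no linear normalization.

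\section{Preliminaries and notation}\label{sec:pre}

L\'evy processes start at zero and have c\`adl\`ag paths, and the filtration $(\mathcal F_t)$ satisfies the usual conditions. We use the strong Markov property and quasi-left-continuity \cite[Chapter I]{Bertoin}. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$. The notation $f\asymp g$ means that $f/g$ stays between two positive constants.

Let $X$ be a L\'evy process with $X_t\to-\infty$ almost surely. Define
\[
\bar X=\sup_{t\ge0}X_t,\quad \bar S=\max_{n\ge0}X_n,\quad
Z=\sup_{0\le t\le1}X_t,\quad W=\sup_{t\ge0}\ \inf_{t\le s\le t+1}X_s .
\]
The infimum in $W$ is right-continuous in $t$, so $W$ is measurable. Every closed interval of length one contains an integer, and therefore
\begin{equation}\label{eq:sandwich}
W^+\le\bar S\le\bar X .
\end{equation}
The Kolmogorov distance between the laws of $\bar S$ and $\bar X$ is thus
\[
d_K=\sup_{x\ge0}\pp(\bar S\le x<\bar X).
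\]
A superscript $(a)$ indicates that a quantity belongs to $X^{(a)}$.

Let $F$ be the distribution function of $\bar X$. For $x\ge0$ let $\tau_x=\inf\{t\ge0:X_t>x\}$. Then $\{\tau_x<\infty\}=\{\bar X>x\}$, and $X_{\tau_x}\ge x$ on this event. The strong Markov property at $\tau_x$ gives
\begin{equation}\label{eq:restart}
\pp(W>x)\ge\pp(W>0)\,\pp(\bar X>x),\qquad x\ge0 .
\end{equation}
It also gives $F(y+v)-F(y+\eps)\le F(v-\eps)$ for $y\ge0$ and $0<\eps<v$. Letting $\eps\downarrow0$, we get
\begin{equation}\label{eq:subadd}
F(y+v)-F(y)\le F(v-),\qquad y\in\rr,\ v\ge0,
\end{equation}
the cases $y<0$ and $v=0$ being trivial. By the Markov property at time $t$,
\begin{equation}\label{eq:submart}
\ee F(y-X_t)=\pp\Bigl(\sup_{s\ge t}X_s\le y\Bigr)\ge F(y),\qquad y\in\rr,\ t\ge0 .
\end{equation}

We need four known results. In the first two, $S$ is a random walk with $S_0=0$.

\begin{enumerate}
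\item[(K)] \emph{Kac's formula} \cite[Section VIII.4]{Asmussen}. If $\ee|S_1|<\infty$, then
$\ee\min_{0\le j\le n}S_j=-\sum_{j=1}^n\ee S_j^-/j$.
\item[(S)] \emph{Sparre Andersen's identity} \cite[Section XII.8]{Feller}. The number of strictly positive terms among $S_0,\dots,S_n$ has the same law as the index of the first maximum of this sequence. If $S_n\to-\infty$, both variables are eventually constant in $n$, so the identity also holds for $n=\infty$.
\item[(H)] \emph{Harris's inequality} \cite[Theorem 2.1]{EPW}. Two bounded, coordinatewise nonincreasing functions of finitely many independent real random variables have nonnegative covariance.
\item[(P)] \emph{Poisson sampling} \cite{Doney}, \cite[Proposition 1]{AI}. Let $\bar S_q$ be the maximum of $X$ over time zero and the epochs of an independent Poisson process of rate $q$. Let $Z_q$ be the supremum of $X$ up to an independent exponential time of rate $q$. Then the law of $\bar X$ is the convolution of the laws of $\bar S_q$ and $Z_q$.
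\end{enumerate}

\section{Main theorems}\label{sec:main}

\subsection{A sharp inequality for the tails}

\begin{theorem}\label{thm:sharp}
Let $X$ be a L\'evy process with $-\infty<\ee X_1<0$, and put $\varrho=\ee X_1^+/\ee X_1^-$. Then, for every $x\ge0$,
\begin{equation}\label{eq:sharp}
\varrho\,\pp(\bar X>x)\le\pp(W>x)\le\pp(\bar S>x)\le\pp(\bar X>x).
\end{equation}
In particular, $d_K\le1-\varrho$.

Both bounds are best possible at every load. For all $r\in(0,1)$ and $r'>r$ there is such a process with $\varrho=r$, $\pp(\bar X>0)=1$ and $\pp(\bar S>0)<r'$.
\end{theorem}

\begin{remark}\label{rem:sharp}
We note two consequences and a connection with ruin theory.
\begin{itemize}
\item Integrating \eqref{eq:sharp} gives $\varrho\,\ee f(\bar X)\le\ee f(\bar S)\le\ee f(\bar X)$ for every nondecreasing $f\ge0$. So if $\varrho^{(a)}\to1$, the asymptotics of moments transfer along with those of tails.
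\item The integers can be replaced by any set of sampling times that contains $0$ and meets every closed unit interval in $[0,\infty)$, even a set that depends on the path of $X$. The sampled supremum still satisfies \eqref{eq:sandwich}. The same applies to the upper bounds in Theorem~\ref{thm:order}.
\item Staying above a level for a unit of time is called Parisian ruin. For non-monotone $X$ without negative jumps, \cite[(15)]{LCP} shows that its probability at level zero equals $\varrho$. That proof uses scale functions. We obtain an inequality for arbitrary jumps by counting level crossings.
\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: random walks.} Let $S$ be a random walk with $\ee S_1=-b\in(-\infty,0)$. Fix $n\ge1$ and put $m_k=\min(S_k,\dots,S_{k+n-1})$ for $k\ge1$. We claim that
\begin{equation}\label{eq:walk}
s:=\pp(m_k>0\text{ for some }k\ge1)\ge\frac{\ee S_n^+}{\ee S_n^-}.
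\end{equation}
We may assume $s<1$. For $y\in\rr$ let
\[
N(y)=\#\{k\ge1:S_{k-1}\le y<m_k\}.
\]
This counts the upcrossings of $y$ that start a run of at least $n$ terms above $y$. Let $\sigma_0$ be the first time at which $S\le y$. For $j\ge1$ let $\sigma_j$ be the first such time after the $j$th counted upcrossing, with $\sigma_j=\infty$ if $N(y)<j$. These are stopping times, and $\sigma_j$ is a.s.\ finite on $\{N(y)\ge j\}$. A further counted upcrossing requires $m_k>y\ge S_{\sigma_j}$ for some $k>\sigma_j$. Hence $\pp(N(y)\ge j+1)\le s\,\pp(N(y)\ge j)$ for $j\ge0$, and
\begin{equation}\label{eq:count}
\ee N(y)\le\frac{s}{1-s},\qquad y\in\rr .
\end{equation}

The levels $y$ at which the index $k$ is counted form an interval of length $D_k=(m_k-S_{k-1})^+$. We have $D_1=m_1-\min_{0\le j\le n}S_j$ and $\ee m_1=\ee S_1+\ee\min_{0\le j\le n-1}S_j$. So (K) gives
\[
\ee D_1=\ee S_1+\frac{\ee S_n^-}{n}=\frac{\ee S_n^+}{n}.
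\]
The sequence $(D_k)$ splits into $n$ i.i.d.\ sequences with this mean, so it obeys the strong law of large numbers.

Fix $0<c<1/b$. Since $S_k/k\to-b$, almost surely $m_k\le0$ for all $k$ beyond some $k_0$, and $\min_{k\le cL}S_k\ge-L$ for all large $L$. Therefore
\[
\liminf_{L\to\infty}\frac1L\int_{-L}^0N(y)\,dy
\ge\lim_{L\to\infty}\frac1L\sum_{k_0< k\le cL}D_k=c\,\ee D_1\quad\text{a.s.}
\]
Apply Fatou's lemma and \eqref{eq:count}, and let $c\uparrow1/b$. We obtain
\[
\frac{s}{1-s}\ge\frac{\ee S_n^+}{nb}=\frac{\ee S_n^+}{\ee S_n^--\ee S_n^+},
\]
which is \eqref{eq:walk}.

\emph{Step 2: continuous time.} Fix $h>1$ and $\eps>0$, and put $Y_t=X_t-\eps t$. Let $E_n$ be the event that $Y$ is positive at $n$ consecutive multiples of $h/n$. By \eqref{eq:walk}, each $E_n$ has probability at least $\ee Y_h^+/\ee Y_h^-$. The same is then true of $\limsup_nE_n$.

On this last event the starting points of the positive blocks are bounded, because $Y_t\to-\infty$. Along a subsequence they converge to some $t\ge0$. Every $u\in(t,t+h)$ is a limit from the right of points of these blocks, so $Y_u\ge0$. Thus $X_u\ge\eps u$ on $(t,t+h)$, and $W>0$.

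Now let $\eps\downarrow0$ and $h\downarrow1$. Since $Y_h\to X_1$ in $L^1$, we get $\pp(W>0)\ge\varrho$. Together with \eqref{eq:restart} and \eqref{eq:sandwich}, this proves \eqref{eq:sharp}.

\emph{Step 3: sharpness.} Let $\Pi$ be a Poisson process of rate $\lambda\in(0,1)$ and $B$ an independent standard Brownian motion. Put
\[
X_t=\Pi_t-(1+\eps)t+\eps^2B_t .
\]
Its load $\varrho(\lambda,\eps)$ is continuous on $(0,1)\times[0,\infty)$. Moreover $\varrho(\lambda,0)=1-(1-\lambda)e^\lambda$, which increases strictly from $0$ to $1$. Let $\varrho(\lambda_0,0)=r$. By the intermediate value theorem, for small $\eps>0$ there are rates $\lambda_\eps\to\lambda_0$ with $\varrho(\lambda_\eps,\eps)=r$. For $\eps>0$ the Brownian component ensures $\pp(\bar X>0)=1$.

The variable $Q=\max_{n\ge0}(\Pi_n-n)$ is integrable and satisfies $Q\de(Q+\xi)^+$, where $\xi$ is an independent copy of $\Pi_1-1$. Taking expectations gives
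\[
1-\lambda=\ee(Q+\xi)^-=\pp(Q=0)\,e^{-\lambda}.
\]
So $\pp(Q=0)=1-\varrho(\lambda,0)$. With $\lambda=\lambda_\eps$ we conclude that
\[
\pp(\bar S=0)\ge\bigl(1-\varrho(\lambda_\eps,0)\bigr)\,\pp(\eps B_n\le n\text{ for all }n\ge1).
\]
The right-hand side tends to $1-r$ as $\eps\downarrow0$.
\end{proof}

\subsection{The order of the Kolmogorov distance}

The bound $1-\varrho$ is optimal among all processes with a given load, but it can be far too large for a particular process (see Proposition~\ref{prop:stable}). The next estimate has the right order for each process.

\begin{theorem}\label{thm:order}
Let $X$ be a L\'evy process drifting to $-\infty$, and put
\[
\beta=\pp\Bigl(\sup_{t\le1}X_t>0\Bigr),\qquad
\gamma=\pp\Bigl(\sup_{t\ge1}X_t\le0\Bigr).
\]
Then
\begin{equation}\label{eq:order}
\tfrac18\,\beta\gamma\le d_K\le\sup_{x\ge0}\pp(W\le x<\bar X)\le28\,\beta\gamma .
\end{equation}
Moreover $\gamma\le\pp(\bar S=0)\le4\gamma$, and
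\begin{equation}\label{eq:relative}
\pp(W\le x<\bar X)\le4\gamma\,\pp(\bar X>x),\qquad x\ge0 .
\end{equation}
\end{theorem}

\begin{remark}
For any family of processes drifting to $-\infty$, it follows that $d_K^{(a)}\to0$ if and only if $\beta^{(a)}\,\pp(\bs=0)\to0$. A grid of mesh $h$ is covered by applying the theorem to $(X_{ht})_{t\ge0}$. We do not claim that the constants $1/8$, $28$ and $4$ are optimal.
\end{remark}

The upper bounds rest on two lemmas, both stated for a L\'evy process drifting to $-\infty$. Let $\eta$ be a copy of $X_1^-$ independent of $X$. For $y,\delta\ge0$ put
\[
g_\delta(y)=\pp(y+\delta<\bar X\le y+\eta)=\ee\bigl(F(y-X_1)-F(y+\delta)\bigr)^+,
\]
and let $\omega_\delta=\sup_{y\ge0}g_\delta(y)$. By \eqref{eq:subadd} and \eqref{eq:submart},
\begin{equation}\label{eq:omega0}
\omega_0\le\ee F(-X_1)=\gamma .
\end{equation}

\begin{lemma}\label{lem:window}
For all $x,\delta\ge0$ and all integers $k\ge1$,
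\begin{equation}\label{eq:window}
\pp(W\le x)\le F\bigl(x+(k+1)\delta\bigr)+4\omega_\delta+2^{-k}.
\end{equation}
Also, $\pp(W\le0)\le4\gamma$.
\end{lemma}

\begin{proof}
Let $m\ge0$ be a median of $I=-\inf_{t\le1}X_t$, so that $\pp(I>m)\le\frac12\le\pp(I\ge m)$. Let $T=\inf\{t\ge0:X_t\le-m\}$. Then $T\le1$ a.s.\ on $\{I\ge m\}$. This is trivial for $m=0$. For $m>0$ it follows from quasi-left-continuity, applied to the passage times below $-v$ as $v\uparrow m$.

On $\{T\le1\}$, the strong Markov property and \eqref{eq:submart} give
\[
\ee[F(y-X_1)\mid\mathcal F_T]\ge F(y-X_T)\ge F(y+m).
\]
By Jensen's inequality, $\ee(F(y-X_1)-c)^+\ge\frac12(F(y+m)-c)^+$ for every constant $c$. Taking first $c=F(y+\delta)$, and then $c=y=0$, we get
\begin{equation}\label{eq:median}
F(y+m)\le F(y+\delta)+2\omega_\delta\quad(y\ge0),\qquad F(m)\le2\gamma .
\end{equation}

Each passage above $x+m$ gives $X$ a chance of at least $1/2$ to stay in $[x,\infty)$ for a unit of time. To use this repeatedly, define
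\[
u_k=\sup_{x\ge0}\pp(\bar X>x+m+k\delta,\ W<x),\qquad k\ge0 .
\]
Fix $k\ge1$ and $x\ge0$, and put
\[
z=x+m+(k-1)\delta,\qquad\tau=\tau_{z+\delta},\qquad\sigma=\inf\{t\ge\tau:X_t<x\}.
\]
Let $C=\{\tau<\infty,\ \sigma<\tau+1\}$. On $C$ the process falls by more than $m$ within a unit of time after $\tau$, so $\pp(C)\le\frac12$. Almost surely $X$ does not jump at time $\tau+1$. Hence $E=\{\bar X>z+\delta,\ W<x\}$ is contained in $C$ up to a null set. We split $E$ according to whether $X$ exceeds $z$ after time $\sigma$.

If it does not, then $\sup_{t\ge\tau+1}X_t\le z$. Let $M$ and $\xi$ be copies of $\bar X$ and $X_1$, independent of each other and of $X$. Given $\mathcal F_\tau$, on $\{\tau<\infty\}$, the variable $\sup_{t\ge\tau+1}X_t$ is distributed as $X_\tau+M+\xi$, while $\bar X$ is distributed as $X_\tau+M$. So this part of $E$ has probability at most
\[
\pp\Bigl(\tau<\infty,\ \sup_{t\ge\tau+1}X_t\le z\Bigr)
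=\pp(\bar X>z+\delta,\ \bar X+\xi\le z)=g_\delta(z)\le\omega_\delta .
\]

If it does, consider $X'_t=X_{\sigma+t}-X_\sigma$ and $x'=x-X_\sigma\ge0$. The functionals of $X'$ satisfy $\bar X'>x'+m+(k-1)\delta$ and $W'<x'$. Since $C\in\mathcal F_\sigma$, this part of $E$ has probability at most $\pp(C)\,u_{k-1}$.

We have shown that $u_k\le\omega_\delta+\frac12u_{k-1}$. As $u_0\le1$, it follows that $u_k\le2\omega_\delta+2^{-k}$. By definition, $\pp(W<x)\le F(x+m+k\delta)+u_k$. Taking right limits in $x$ yields
\[
\pp(W\le x)\le F(x+m+k\delta)+2\omega_\delta+2^{-k}.
\]
The first inequality in \eqref{eq:median}, with $y=x+k\delta$, now gives \eqref{eq:window}. With $x=\delta=0$ and $k\to\infty$, the second inequality and \eqref{eq:omega0} give $\pp(W\le0)\le4\gamma$.
\end{proof}

\begin{lemma}\label{lem:omega}
We have $\omega_\delta\le\ee\min(1,Z/\delta)$ for $\delta>0$, and $\omega_0\le7\beta\gamma$.
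\end{lemma}

\begin{proof}
The variable $M=\sup_{t\ge1}X_t-X_1$ has distribution function $F$ and is independent of $(Z,X_1)$. Put $V=M-X_1^-$. Since $\bar X=\max(Z,X_1^++V)$ and $X_1^+\le Z$,
\begin{equation}\label{eq:V}
V^+\le\bar X\le V^++Z .
\end{equation}
Writing $g=g_0$, we therefore have
\begin{equation}\label{eq:g}
g(y)=\ee F(y+\eta)-F(y)=\pp(V^+\le y<\bar X),\qquad y\ge0 .
\end{equation}
For $v\in[y,y+\delta]$ we have $g_\delta(y)\le g(v)$. Hence
\[
\delta\,g_\delta(y)\le\int_y^{y+\delta}g(v)\,dv\le\ee\min(\delta,Z),
\]
which proves the first assertion.

For the second, by \eqref{eq:omega0} we may assume that $\beta\le1/7$ and $\omega_0>0$. Then $\pp(\eta>0)>0$ and $\gamma>0$. Put $\theta=\beta/(1-\beta)$.

We need two properties of $g$. By \eqref{eq:V}, the event in \eqref{eq:g} is contained in $\{Z>0\}$. So for $0\le z\le y$, conditioning on $(Z,X_1)$ and using \eqref{eq:subadd},
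\begin{equation}\label{eq:g1}
g(y)\le g(z)+\pp(z<V\le y,\ Z>0)\le g(z)+\beta F((y-z)-).
\end{equation}
Next, for $y\ge0$,
\[
F(y)\ge\pp(Z=0,\ V\le y)=\ee[F(y+X_1^-);\,Z=0]\ge(1-\beta)\,\ee F(y+\eta).
\]
The last step is (H), applied to the increments of $X$ over a dyadic partition of $[0,1]$, followed by a passage to the limit. Consequently
\begin{equation}\label{eq:g2}
g(y)\le\theta F(y),\qquad y\ge0 .
\end{equation}
The case $y=0$ also shows that $f:=F(0)\ge(1-\beta)\gamma>0$. Clearly $f\le\gamma$.

Let $w=\inf\{v:F(v)\ge2f\}\in(0,\infty]$. For $y<w$, \eqref{eq:g2} gives $g(y)\le2\theta f$. Suppose now that $w\le y<\infty$. Let $J$ be a random walk with steps distributed as $\eta$, and let $N=\min\{i:J_i\ge w\}$. Then $1\le\ee N<\infty$. Summing the nonnegative increments of $F(z+J_i)$ gives
\begin{equation}\label{eq:dynkin}
\ee F(z+J_N)-F(z)=\ee\sum_{i=0}^{N-1}g(z+J_i),\qquad z\ge0 .
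\end{equation}
For $z=0$ this yields $2f\le\ee F(J_N)\le f+2\theta f\,\ee N$. Thus $f\le2\theta f\,\ee N$, and so
\[
\ee F(J_N)\le4\theta f\,\ee N .
\]
Now take $z=y-w$ in \eqref{eq:dynkin}. By \eqref{eq:subadd}, the left-hand side is at most $\ee F(J_N)$. For $i<N$ we have $z+J_i\in[y-w,y)$, so by \eqref{eq:g1} each term on the right is at least $g(y)-2\beta f$. Dividing by $\ee N$, we find $g(y)\le(2\beta+4\theta)f$.

Since $\theta\le7\beta/6$ and $f\le\gamma$, both cases give $g(y)\le7\beta\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Lemma~\ref{lem:window} gives $\gamma\le\pp(\bar S=0)\le\pp(W\le0)\le4\gamma$, and \eqref{eq:relative} follows from \eqref{eq:restart}. Taking $\delta=0$ and $k\to\infty$ in \eqref{eq:window} gives $\pp(W\le x<\bar X)\le4\omega_0$, which is at most $28\beta\gamma$ by Lemma~\ref{lem:omega}.

For the lower bound we average over shifts of the grid. For $s\ge0$ let
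\[
H_s=\Bigl\{\max_{j=0,1,\dots}X_{s+j}\le0<\sup_{t\ge s}X_t\Bigr\}.
\]
Conditioning on $X_s$ shows that $\pp(H_s)\le d_K$.

Fix $n\ge2$, and let $K$ be the number of positive terms of the walk $(X_{i/n})_{i\ge0}$. Suppose that $K>0$. If $\sup_{t\ge1}X_t\le0$, then $H_0$ occurs. Otherwise $H_{i/n}$ occurs for at least $n-K$ indices $i\in\{1,\dots,n\}$, because the positive terms occupy at most $K$ residue classes modulo $n$. Thus
\begin{equation}\label{eq:shift}
\ee\bigl[(1-K/n)^+;\,K>0\bigr]\le\pp(H_0)+\frac1n\sum_{i=1}^n\pp(H_{i/n})\le2d_K .
\end{equation}

By (S), $K$ has the law of the index $G$ of the first maximum of the walk. Put $h(j)=\pp(0<G\le j)$. Restarting the walk at index $j$ shows that $h(n)\le h(j)+h(n-j)$ for $0<j<n$. The left-hand side of \eqref{eq:shift} therefore equals
\[
\frac1n\sum_{j=1}^{n-1}h(j)\ge\frac{n-1}{2n}\,h(n).
\]
For $i\ge1$, $\pp(G=i)$ is $\pp(G=0)$ times the probability that $i$ is a strict ascending ladder epoch. Summing over $i\le n$ gives $h(n)\ge\beta_n\pp(G=0)$, where $\beta_n=\pp(\max_{i\le n}X_{i/n}>0)$. Also $h(n)+\pp(G=0)=\pp(G\le n)\ge\gamma$. Hence
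\[
2h(n)\ge(1+\beta_n)h(n)\ge\beta_n\gamma .
\]
Altogether $d_K\ge\frac{n-1}{8n}\beta_n\gamma$. By right-continuity $\beta_n\to\beta$, and the proof is complete.
\end{proof}

\subsection{Transfer of weak limits}

\begin{theorem}\label{thm:iff}
For $a>0$, let $X^{(a)}$ be a L\'evy process drifting to $-\infty$, and let $\Delta(a)>0$. Let $\lr$ be a random variable with values in $[0,\infty)$. As $a\downarrow0$, any two of the following statements imply the third:
\begin{enumerate}
\item[(i)] $\Delta(a)\bs\dto\lr$;
\item[(ii)] $\Delta(a)\bx\dto\lr$;
\item[(iii)] $\Delta(a)\sup_{t\le1}X^{(a)}_t\to0$ in probability.
\end{enumerate}
If $\pp(\lr>0)>0$, the same holds with \textup{(iii)} replaced by
\begin{enumerate}
\item[(iii$'$)] $\Delta(a)X^{(a)}_1\to0$ in probability.
\end{enumerate}
If $\pp(\lr>0)=1$, then \textup{(i)} alone implies all the other statements.
\end{theorem}

\begin{remark}
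The sufficiency of (iii$'$) is in essence the theorem of \cite{KBZ}. Theorem~\ref{thm:iff} shows that this condition is also necessary unless $\lr=0$, and that it is automatic when the random walk has a limit with no atom at zero. The last assertion has no analogue for (ii). Indeed, take $X^{(a)}_t=a(B_t-t)$ with $B$ a Brownian motion, and $\Delta(a)=1/a$. Then $\ee X_1^{(a)}\uparrow0$ and (ii) holds with an exponential limit, but the limit of $\Delta(a)\bs$ has an atom at zero.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Replacing $X^{(a)}$ by $\Delta(a)X^{(a)}$, we may take $\Delta\equiv1$. We suppress the superscript.

\emph{Sufficiency of \textup{(iii)}.} Lemmas \ref{lem:window} and \ref{lem:omega} with $\delta=k^{-2}$ give, for $x\ge0$,
\[
F(x)\le\pp(\bar S\le x)\le F(x+2/k)+4\,\ee\min(1,k^2Z)+2^{-k}.
\]
Let $a\downarrow0$ and then $k\to\infty$. Under (iii), the L\'evy distance between the laws of $\bar S$ and $\bar X$ tends to zero. So (i) and (ii) are equivalent.

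\emph{Necessity of \textup{(iii)}.} Assume (i) and (ii). Then $\ee(e^{-\bar S}-e^{-\bar X})\to0$. Together with $\bar S\le\bar X$ and the finiteness of $\lr$, this shows that
\[
\kappa:=\pp(\bar X-\bar S>\eps)\to0\qquad\text{for each fixed }\eps>0 .
\]
For each $s\in(0,1)$, outside an event of probability at most $2\kappa$ we have both
\[
\bar S\ge\bar X-\eps\qquad\text{and}\qquad\max_{j\ge0}X_{s+j}\ge\sup_{t\ge s}X_t-\eps .
\]
If in addition $\bar X>2\eps$, then $\bar S>0$ and hence $\sup_{t\ge s}X_t\ge\bar S$. It follows that $\max_jX_{s+j}\ge\bar X-2\eps$.

Let $A$ be the Lebesgue measure of $\{t:X_t\ge\bar X-2\eps\}$. The set of $s\in(0,1)$ with $\max_jX_{s+j}\ge\bar X-2\eps$ has measure at most $A$. Integrating over $s$ therefore gives
\[
\ee[(1-A)^+;\,\bar X>2\eps]\le2\kappa .
\]
Fix an integer $q\ge1$. By convexity, $e^{-qA}\le(1-A)^++e^{-q}$. In the notation of (P),
\[
\pp(\bar X-\bar S_q>2\eps)=\ee[e^{-qA};\,\bar X>2\eps]\le2\kappa+e^{-q}.
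\]
Using (P), we deduce that
\[
\ee e^{-\bar X}\,\ee(1-e^{-Z_q})\le\ee e^{-\bar S_q}\,\ee(1-e^{-Z_q})
=\ee\bigl(e^{-\bar S_q}-e^{-\bar X}\bigr)\le2\eps+2\kappa+e^{-q}.
\]
The function $\phi(t)=\ee(1-\exp(-\sup_{s\le t}X_s))$ is nondecreasing and subadditive. So
\[
\ee(1-e^{-Z_q})\ge e^{-1}\phi(1/q)\ge\frac{\phi(1)}{eq}.
\]
Letting $a\downarrow0$ and then $\eps\downarrow0$, we obtain
\[
\limsup_{a\downarrow0}\ee(1-e^{-Z})\le\frac{q\,e^{1-q}}{\ee e^{-\lr}} .
\]
Letting $q\to\infty$ proves (iii).

\emph{Condition \textup{(iii$'$)}.} By Skorokhod's theorem \cite[Theorem 15.17]{Kallenberg}, (iii$'$) always implies (iii). Conversely, assume (ii) and (iii), and let $r>0$ belong to the support of $\lr$. For $0<\delta<r/2$,
\[
\pp(|\bar X-r|<\delta)\,\pp(X_1^-\ge3\delta)\le g_\delta(r-2\delta)\le\omega_\delta .
\]
The first factor has a positive lower limit by (ii), and $\omega_\delta\to0$ by Lemma~\ref{lem:omega}. So $X_1^-\to0$ in probability. Since $X_1^+\le Z$, (iii$'$) follows.

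\emph{Limits with no atom at zero.} If $\pp(\lr=0)=0$, then (i) implies $\pp(\bar S=0)\to0$. Theorem~\ref{thm:order} gives $d_K\le4\,\pp(\bar S=0)\to0$. Hence (ii) holds, and so do (iii) and (iii$'$).
\end{proof}

\section{Special instances}\label{sec:inst}

In this section $X$ is a centred L\'evy process, not identically zero, and $X^{(a)}_t=X_t-at$. We give three applications that are outside the scope of \eqref{eq:KBZ}.

\subsection{Approximations on the whole half-line}

Since $\ee(X_1-a)^-\ge\ee X_1^-=\frac12\ee|X_1|$, the load satisfies $1-\varrho^{(a)}\le2a/\ee|X_1|$. Theorem~\ref{thm:sharp} then gives the following.

\begin{proposition}\label{prop:uniform}
For all $a>0$ and $x\ge0$,
\[
\Bigl(1-\frac{2a}{\ee|X_1|}\Bigr)\pp(\bx>x)\le\pp(\bs>x)\le\pp(\bx>x).
\]
In particular, a function of $(a,x)$ that is asymptotically equivalent to one of the two tails as $a\downarrow0$, uniformly over some range of $x\ge0$, is equivalent to the other uniformly over the same range.
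\end{proposition}

\begin{remark}
Approximations that connect the heavy-traffic and heavy-tail regimes are known for $M/G/1$ queues; see for instance \cite{OG}. Denisov and Kugler \cite[Theorem 1]{DenisovKugler} give one, uniform in $x\ge0$, for a class of random walks with finite variance and subexponential steps. By Proposition~\ref{prop:uniform}, their approximation applies unchanged to $\bx$ whenever the law of $X_1$ satisfies their hypotheses. The process may have jumps of both signs and unbounded variation.
\end{remark}

\subsection{Asymptotically stable processes}

We have $\beta^{(a)}\ge\pp(X_1>a)\to\pp(X_1>0)>0$. Theorem~\ref{thm:order} therefore shows that
\begin{equation}\label{eq:atom}
d_K^{(a)}\asymp\pp(\bs=0),\qquad a\downarrow0 .
\end{equation}
In the setting of \cite{ShneerWachtel} and \cite[Proposition 2]{KBZ}, the right-hand side is known from work of Wachtel \cite{Wachtel}.

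\begin{proposition}\label{prop:stable}
Suppose that $X_1$ is in the domain of attraction of a stable law of index $\alpha\in(1,2]$, and let $\chi=\lim_n\pp(X_n>0)$. There is a function $\ell$, slowly varying at infinity, such that
\[
d_K^{(a)}\asymp a^{\alpha\chi/(\alpha-1)}\,\ell(1/a),\qquad a\downarrow0 .
\]
If $\ee X_1^2<\infty$, then $d_K^{(a)}\asymp a$.
\end{proposition}

\begin{proof}
Put $p(a)=\pp(X_n<an\text{ for all }n\ge1)$. By duality, $1/p(a)$ is the mean of the first strict descending ladder epoch of $(X_n-an)$. According to \cite[Theorem 3 and (21)]{Wachtel}, this mean is regularly varying at $a=0$ with index $-\alpha\chi/(\alpha-1)$, and it is asymptotic to a positive multiple of $1/a$ if the variance is finite. Since $p(a)\le\pp(\bs=0)\le p(2a)$, the claim follows from \eqref{eq:atom}.
\end{proof}

\begin{remark}
The exponent equals $1$ when the stable limit is spectrally positive, and $1/(\alpha-1)$ when it is spectrally negative. For $\alpha<2$ the rate thus depends on the skewness of the limit, although the index of the normalization $\Delta(a)$ depends only on $\alpha$.
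\end{remark}

\subsection{Spectrally positive processes with tail index one}

Proposition 1 of \cite{KBZ} treats spectrally positive processes whose L\'evy measure $\nu$ has a regularly varying tail of index $-\alpha$, with $\alpha\in(1,2)$. At $\alpha=1$ no linear normalization gives a finite nonzero limit. The law of $\bx$ is still easy to analyse, and Theorem~\ref{thm:sharp} carries the result to the random walk.

\begin{proposition}\label{prop:slow}
Suppose that $X$ has no negative jumps and that $\nu(x,\infty)$ is regularly varying at infinity with index $-1$. Put $L(x)=\int_x^\infty\nu(y,\infty)\,dy$. Fix $u>0$ and, for small $a$, let $x_a$ solve $L(x_a)=a/u$. Then, for every $c>0$,
\[
\lim_{a\downarrow0}\pp(\bs\le cx_a)=\lim_{a\downarrow0}\pp(\bx\le cx_a)=\frac{u}{1+u}.
\]
\end{proposition}

\begin{proof}
The function $L$ is continuous, decreases strictly to zero, and is slowly varying \cite[Proposition 1.5.9b]{BGT}. Hence $x_a$ is well defined and tends to infinity. Let $\sigma^2$ be the Gaussian coefficient of $X$. The Pollaczek--Khinchine formula \cite[Chapter IX]{Asmussen} reads
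\[
\ee e^{-s\bx}=\frac{a}{a+\psi(s)},\qquad
\psi(s)=\frac{\log\ee e^{-sX_1}}{s}=\frac{\sigma^2s}{2}+s\int_0^\infty e^{-sx}L(x)\,dx .
\]
By Karamata's theorem, $\psi(s)\sim L(1/s)$ as $s\downarrow0$. Therefore $\ee\exp(-s\bx/x_a)\to u/(1+u)$ for every $s>0$. So $\bx/x_a$ converges in law on $[0,\infty]$ to a variable that equals $0$ with probability $u/(1+u)$ and $\infty$ otherwise. This proves the claim for $\bx$, and Proposition~\ref{prop:uniform} gives it for $\bs$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{AI} H.~Albrecher and J.~Ivanovs. Strikingly simple identities relating exit problems for L\'evy processes under continuous and Poisson observations. \emph{Stochastic Process. Appl.} 127 (2017), 643--656. arXiv:1507.03848.

\bibitem{Asmussen} S.~Asmussen. \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.

\bibitem{AGP} S.~Asmussen, P.~Glynn and J.~Pitman. Discretization error in simulation of one-dimensional reflecting Brownian motion. \emph{Ann. Appl. Probab.} 5 (1995), 875--896.

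\bibitem{Bertoin} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{BGT} N.H.~Bingham, C.M.~Goldie and J.L.~Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BI} K.~Bisewski and J.~Ivanovs. Zooming-in on a L\'evy process: failure to observe threshold exceedance over a dense grid. \emph{Electron. J. Probab.} 25 (2020). arXiv:1904.06162.

\bibitem{BoxmaCohen} O.J.~Boxma and J.W.~Cohen. Heavy-traffic analysis for the $GI/G/1$ queue with heavy-tailed distributions. \emph{Queueing Syst.} 33 (1999), 177--204.

\bibitem{BM} O.~Boxma and M.~Mandjes. A decomposition for L\'evy processes inspected at Poisson moments. \emph{J. Appl. Probab.} 60 (2023), 557--569.

\bibitem{DenisovKugler} D.~Denisov and J.~Kugler. Heavy traffic and heavy tails for the maximum of a random walk. arXiv:1403.7325, 2014.

\bibitem{Doney} R.A.~Doney. Stochastic bounds for L\'evy processes. \emph{Ann. Probab.} 32 (2004), 1545--1552.

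\bibitem{EPW} J.D.~Esary, F.~Proschan and D.W.~Walkup. Association of random variables, with applications. \emph{Ann. Math. Statist.} 38 (1967), 1466--1474.

\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

\bibitem{Ivanovs} J.~Ivanovs. Zooming in on a L\'evy process at its supremum. \emph{Ann. Appl. Probab.} 28 (2018), 912--940.

\bibitem{Kallenberg} O.~Kallenberg. \emph{Foundations of Modern Probability}, 2nd ed. Springer, 2002.

\bibitem{Kingman} J.F.C.~Kingman. The single server queue in heavy traffic. \emph{Proc. Cambridge Philos. Soc.} 57 (1961), 902--904.

\bibitem{KBZ} K.M.~Kosi\'nski, O.J.~Boxma and B.~Zwart. Convergence of the all-time supremum of a L\'evy process in the heavy-traffic regime. \emph{Queueing Syst.} 67 (2011), 295--304. arXiv:1007.0155.

\bibitem{LCP} R.~Loeffen, I.~Czarna and Z.~Palmowski. Parisian ruin probability for spectrally negative L\'evy processes. \emph{Bernoulli} 19 (2013), 599--609.

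\bibitem{OG} M.~Olvera-Cravioto and P.W.~Glynn. Uniform approximations for the $M/G/1$ queue with subexponential processing times. \emph{Queueing Syst.} 68 (2011), 1--50.

\bibitem{ShneerWachtel} S.~Shneer and V.~Wachtel. Heavy-traffic analysis of the maximum of an asymptotically stable random walk. arXiv:0902.2185, 2009.

\bibitem{Wachtel} V.~Wachtel. Transition phenomena for ladder epochs of random walks with small negative drift. \emph{Adv. in Appl. Probab.} 41 (2009), 1189--1214. Numbering as in arXiv:0905.1186.

\bibitem{Willekens} E.~Willekens. On the supremum of an infinitely divisible process. \emph{Stochastic Process. Appl.} 26 (1987), 173--175.

\end{thebibliography}

\end{document}
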